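\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On non self-averaging of the specific heat\\ in the Sherrington--Kirkpatrick model.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentiability of the Parisi formula implies that the first derivative in the inverse temperature of the free energy of the Sherrington--Kirkpatrick model is self-averaging. We determine the size of the fluctuations of all its derivatives in the Gaussian model without external field. For every $k\geq1$, the variance of the $k$th derivative of the free energy per spin, averaged over any compact interval of inverse temperatures in the spin glass phase, is of exact order $N^{k-2}$. In this averaged sense, the total internal energy fluctuates on the scale $\sqrt N$ and the specific heat is not self-averaging. As an application, for large fixed $L$, the expected number of complex zeros of the partition function within distance $L/\sqrt N$ of such an interval is of order $\sqrt N$.
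\end{abstract}

\section{Introduction and main results.}

We work with the Sherrington--Kirkpatrick (SK) Hamiltonian without external field,
$$
H(\sigma)=\frac1{\sqrt{2N}}\sum_{1\leq i,j\leq N}g_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{-1,+1\}^N,
$$
where $g=(g_{ij})$ is a standard Gaussian vector. Its covariance is $\e H(\sigma^1)H(\sigma^2)=NR_{1,2}^2/2$, where $R_{1,2}=R(\sigma^1,\sigma^2)=N^{-1}\sum_i\sigma_i^1\sigma_i^2$ is the overlap. Let
$$
Z(\beta)=\sum_\sigma e^{\beta H(\sigma)},\qquad F_N(\beta)=\frac1N\log Z(\beta),\qquad G_\beta(\sigma)=\frac{e^{\beta H(\sigma)}}{Z(\beta)},
$$
and let $\la\cdot\ra=\la\cdot\ra_\beta$ be the average over independent samples (replicas) from $G_\beta$. With this normalization the spin glass phase is $\beta>1$.

By the theorems of Guerra \cite{Guerra} and Talagrand \cite{TP}, $F_N(\beta)$ converges to the Parisi formula $\PP(\beta)$. Talagrand \cite{PM} and Panchenko \cite{Pan} showed that $\PP$ is differentiable, so by convexity the energy per spin $F_N'=\la H\ra/N$ converges to a constant. This was used in \cite{Pan} to strengthen the theorem of Pastur and Shcherbina \cite{PS} that the overlap is not self-averaging. Convexity does not give the order of the fluctuations of $F_N'$. Nor does it decide whether the specific heat $\beta^2F_N''$ is self-averaging like the energy, or sample dependent like the overlap. Our main result answers both questions on average over the temperature.

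\begin{theorem}\label{Th1}
Let $J\subset(1,\infty)$ be a compact interval of positive length and let $k\geq1$. There exist $c,C>0$ such that, for all large $N$,
\begin{equation}\label{main}
cN^{k-2}\leq\int_J\Var F_N^{(k)}(\beta)\,d\beta\leq CN^{k-2}.
\end{equation}
\end{theorem}

The upper bound is easy and holds at each $\beta$. The content of the theorem is the lower bound, which we prove only in the integrated form.

To see that the order in (\ref{main}) does not come from the fluctuations of the free energy itself, recall that for $\beta>1$ Aronow and Lopatto \cite{AL1} proved $\Var\log Z\leq CN^{7/15}$, and the preprint \cite{OA} gives the standard deviation $N^{1/6+o(1)}$. The finite-size analysis of Aspelmeier, Billoire, Marinari and Moore \cite{ABMM} suggested the same order $N^{1/6}$ for the fluctuations of $\la H\ra$. By Theorem \ref{Th1}, this cannot hold uniformly on any interval. The theorem agrees instead with the level crossing picture of temperature chaos (Krzakala and Martin \cite{KM}, Rizzo and Yoshino \cite{RY}). In that picture, states of comparable weight have energies that differ by order $\sqrt N$, so they exchange their ranks when $\beta$ changes by $N^{-1/2}$.

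Obuchi and Takahashi \cite{OT} related temperature chaos to complex zeros of $Z$ by replica calculations. At high temperature there are few zeros: their number in $\{|z|\leq1-\eps\}$ is bounded in probability \cite{BHLLR}. At low temperature we obtain the following.

\begin{theorem}\label{Th2}
For $J$ as above and every sufficiently large $L$, there exist $c,C>0$ such that, for all large $N$,
$$
c\sqrt N\leq\e\,\#\bigl\{z\in\mathbb C:\ Z(z)=0,\ \operatorname{dist}(z,J)\leq L/\sqrt N\bigr\}\leq C\sqrt N.
$$
\end{theorem}

Let $m=m_\beta$ be the Parisi measure, which is unique \cite{AC2} and which we identify with its distribution function. Besides classical tools, we use three results from recent preprints.
\begin{itemize}
\item[(A)] (\cite{Lop}, Theorem 1.1.) For $\beta>1$, the support of $m_\beta$ is an interval $[0,q_\beta]$ with $0<q_\beta<1$.
\item[(B)] (\cite{AL1}, Theorem 1.1.) $0\leq\PP(\beta)-\e F_N(\beta)\leq C\beta N^{-1/2}$ with an absolute constant $C$.
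\item[(C)] (\cite{AL2}, Theorems 1.1 and 1.2.) For fixed $\beta$, the array $(R_{l,l'})_{l<l'}$ under $\e\la\cdot\ra$ converges in law to $(\eps_l\eps_{l'}U_{l,l'})$. Here $\eps_l$ are independent symmetric signs, independent of $U$. The array $U$ is nonnegative and ultrametric, and the law of $U_{1,n+1}$ given $(U_{l,l'})_{l,l'\leq n}$ is $n^{-1}(m_\beta+\sum_{l=2}^n\delta_{U_{1,l}})$.
\end{itemize}

From now on $J$ is fixed and $T=(1-1/\min J)/2$. We will see in Lemma \ref{LemP} that $q_\beta\geq2T$ on $J$. Constants $c,C$ may change from line to line, and are uniform over $\beta\in J$ unless we say otherwise. The proof of Theorem \ref{Th1} rests on two estimates on the exponential scale.

\begin{theorem}\label{Th3}
There exist $p\geq1$ and $c>0$ such that the following holds for large $N$. If $\beta\in J$, $s\in[T/2,T]$ and $\Delta\geq N^{-1/(4p)}$ then, with probability at least $1-\exp(-N^{1/3})$,
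$$
G_\beta^{\otimes3}\bigl(|R_{1,2}|\geq s,\ |R_{2,3}|\geq s,\ |R_{1,3}|\leq s-\Delta\bigr)\leq\exp(-c\Delta^pN).
$$
\end{theorem}

\begin{theorem}\label{Th4}
There exists $\delta_0>0$ such that, if $\beta,\hat\beta\in J$ and $0<|\beta-\hat\beta|\leq\delta_0$, then for some $c=c(\beta,\hat\beta)>0$ and all large $N$,
$$
\e\,G_\beta\otimes G_{\hat\beta}\bigl(|R_{1,2}|\geq T/2\bigr)\leq e^{-cN}.
$$
\end{theorem}

Ultrametricity in the limit is due to Panchenko \cite{PU} for generic models, and to Aronow and Lopatto \cite{AL2} for the SK model. Temperature chaos in the SK model is also proved in \cite{AL2}. Extensive free energy costs for the two events above were predicted by Franz, Parisi and Virasoro \cite{FPV} and by Rizzo and Crisanti \cite{RC}. The polynomial dependence on $\Delta$ in Theorem \ref{Th3} is essential for us.

The idea of the proof of Theorem \ref{Th1} is the following. If the lower bound fails, the energy of a configuration is uncorrelated, on the scale $\sqrt N$, with the cluster to which it belongs. One can then carry a Gibbs sample from $\beta$ to $\beta+\delta$ by jumps inside clusters, together with a total change of the disorder that is small compared to $\sqrt N$. Theorem \ref{Th3}, applied on all dyadic scales, shows that the sample stays in its original cluster, and this contradicts Theorem \ref{Th4}. We give this argument in Section 2. Sections 3--5 prove Theorems \ref{Th3} and \ref{Th4}, and Section 6 proves Theorem \ref{Th2}.

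\section{Non self-averaging of the derivatives.}

Under $\e\la\cdot\ra$, the law $\nu_\tau$ of the disorder given replicas $\tau=(\tau^1,\ldots,\tau^n)$ has density proportional to
$$
\exp\Bigl(\beta\sum_{l\leq n}H(\tau^l)-n\log Z(\beta)-\frac{|g|^2}2\Bigr).
$$
Since $\log Z$ is convex in $g$, the measure $\nu_\tau$ satisfies the concentration, Poincar\'e and Talagrand transport inequalities with the same constants as the standard Gaussian measure (see \cite{BGL}). This conditional log-concavity is also used in \cite{AL1}.

The model is invariant under permutations of the sites and under the maps $\sigma_i\to\eps_i\sigma_i$, $g_{ij}\to\eps_i\eps_jg_{ij}$. Hence a single replica $\sigma$ is uniformly distributed, and the law of $H(\sigma)$ under $\nu_\sigma$ does not depend on $\sigma$. Concentration gives
\begin{equation}\label{subG}
\e\bigl\la\exp\bigl(t(H-\e\la H\ra)/\sqrt N\bigr)\bigr\ra\leq e^{t^2/4},\qquad t\in\mathbb R.
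\end{equation}
Let us write
$$
\bar H=H-\la H\ra,\qquad D_k(\beta)=N^{-k/2}\bigl(\partial_\beta^k\log Z-\e\,\partial_\beta^k\log Z\bigr).
$$
The derivative $\partial_\beta^k\log Z$ is the $k$th cumulant of $H$ under $G_\beta$. By (\ref{subG}), all moments of $\bar H/\sqrt N$ and of $D_k$ are therefore bounded, which proves the upper bound in (\ref{main}). We also note that $\p(\max|H|>tN)\leq2^{N+1}e^{-t^2N}$.

For the lower bound, let $f(R)=(R^2-T^2)_+$ and, for $\eta\in(0,1)$, define
$$
\pi(\sigma)=\la f(R(\sigma,\cdot))\ra,\qquad U(\sigma)=\frac{\bar H(\sigma)}{\pi(\sigma)+\eta},\qquad S(\sigma)=\eta U(\sigma)+\la f(R(\sigma,\cdot))U(\cdot)\ra.
$$
These definitions are made so that
\begin{equation}\label{div}
\bar H(\sigma)=\bigl\la f(R(\sigma,\cdot))\bigl(U(\sigma)-U(\cdot)\bigr)\bigr\ra+S(\sigma).
\end{equation}
The first term on the right can be produced by jumps with overlap at least $T$. The next lemma shows that the remainder is small if (\ref{main}) fails. It is a form of stochastic stability \cite{AiC}, and (\ref{prek}) below is a one-sided, finite-$N$ version of the invariance in \cite{PU}.

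\begin{lemma}\label{LemS}
Suppose that $\int_J\e D_k^2\,d\beta\to0$ along a subsequence. Then, along this subsequence, for any compact interval $J'$ in the interior of $J$,
$$
\lim_{\eta\downarrow0}\limsup_N\frac1N\int_{J'}\e\la S^2\ra\,d\beta=0.
$$
\end{lemma}
\textbf{Proof.} For fixed $\sigma$, the function $\log\sum_{\sigma'}\exp(\beta H(\sigma')+tf(R(\sigma,\sigma')))$ is jointly convex in $(g,t)$. By Pr\'ekopa's theorem and symmetry, $t\mapsto\e\la 1/\la e^{tf(R(\sigma,\cdot))}\ra\ra$ is log-concave, so it is at most $\exp(-t\e\la f\ra)$. Since $\la e^{tf}\ra\leq1+e^t\pi(\sigma)$, taking $e^{-t}=\eta$ gives
\begin{equation}\label{prek}
\e\Bigl\la\frac\eta{\pi+\eta}\Bigr\ra\leq\eta^{\e\la f\ra}.
\end{equation}
By the Cauchy--Schwarz inequality, $\e\la(\eta U)^2\ra\leq CN\eta^{\e\la f\ra/2}$. By (C), $\e\la f\ra\to\int f\,dm_\beta>0$. This takes care of the first term of $S$.

For the second term, fix $t_1,\ldots,t_n\in\mathbb R$ and $\beta\in J'$, sample $\tau^1,\ldots,\tau^n$ from $G_\beta$ and let
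$$
\psi(\sigma)=\frac1\beta\sum_lt_lR(\sigma,\tau^l)^2,\qquad v(\tau)=\frac{\sqrt2}{\beta N^{3/2}}\sum_lt_l\,\tau^l\otimes\tau^l.
$$
Replacing $g$ by $g^*=g+v(\tau)$ changes $H$ into $H+\psi$. Since $\psi$ is bounded, this changes Gibbs weights by bounded factors. Moreover, $g\cdot v(\tau)=2\sum_lt_lH(\tau^l)/(\beta N)$. It follows that the law of $g^*$ has density at most $C\exp(C\max|H|/N)$ with respect to the law of $g$, and this density is bounded in $L^2$. Here and in the rest of this proof constants may depend on $k$ and $(t_l)$. The function
$$
\Lambda(x)=\log Z(x;g^*)-\log Z(x;g)=\log\la e^{x\psi}\ra_x,\qquad x\in J,
$$
is therefore bounded and satisfies $\e|\Lambda^{(k)}(x)|\leq CN^{k/2}(\e D_k(x)^2)^{1/2}$, where $\e$ includes the average over $\tau$. For $k\geq2$, Taylor's formula gives
$$
|\Lambda'(\beta)|\leq\frac C\ell\sup|\Lambda|+C\ell^{k-2}\int_\beta^{\beta+\ell}|\Lambda^{(k)}(x)|\,dx.
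$$
Taking $\ell=K/\sqrt N$ and letting $N\to\infty$ and then $K\to\infty$, we get $\int_{J'}\e|\Lambda'(\beta)|\,d\beta=o(\sqrt N)$. For $k=1$ this is immediate. Since $\Lambda'(\beta)=\la\bar He^{\beta\psi}\ra/\la e^{\beta\psi}\ra+O(1)$, we have proved
\begin{equation}\label{indep}
\int_{J'}\e\Bigl|\sum_\sigma G_\beta(\sigma)\bar H(\sigma)\,\Theta\bigl(R(\sigma,\tau^1)^2,\ldots,R(\sigma,\tau^n)^2\bigr)\Bigr|\,d\beta=o(\sqrt N)
\end{equation}
for $\Theta(y)=\exp\sum_lt_ly_l$. By the Stone--Weierstrass theorem and (\ref{subG}), it holds for every continuous $\Theta$ on $[0,1]^n$.

Apply (\ref{indep}) to $\prod_lf(R(\sigma,\tau^l))$ and average over $\tau^2,\ldots,\tau^n$ inside the absolute value. This allows the weight $f(R(\sigma,\tau^1))\pi(\sigma)^{n-1}$. Approximating $1/(\pi+\eta)$ by polynomials, we see that the second term of $S$ is $o(\sqrt N)$ in $L^1$ for fixed $\eta$. It is $O(\sqrt N)$ in $L^4$, so it is $o(\sqrt N)$ in $L^2$.
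\qed

\noindent\textbf{Proof of Theorem \ref{Th1}.} We assume Theorems \ref{Th3} and \ref{Th4}. Suppose that the lower bound fails, and restrict $N$ to a subsequence as in Lemma \ref{LemS}. Take $J'=[\beta_0,\beta_0+\delta]$ in the interior of $J$, where the small number $\delta\leq\delta_0$ will be chosen in Step 2. Let $n$ be the power of $2$ in $[N^5,2N^5)$, let $h=\delta/(n-1)$, and set $\beta_j=\beta_0+jh$ for $j\leq n-1$.

\emph{Step 1. Transport.} We construct a Markov chain $(g_j,\sigma_j)$ such that, for each $j\leq n-1$, $g_j$ is standard Gaussian and $\sigma_j$ has law $G_{\beta_j,g_j}$ given $g_j$. Suppose that $(g_j,\sigma_j)$ has been constructed, and let $G,U,S$ correspond to $(\beta_j,g_j)$. On the event $E=\{\max|H|\leq N^2\}$, let the configuration jump from $\sigma$ to $\sigma'$ with probability
$$
h\,G(\sigma')f(R(\sigma,\sigma'))\bigl(U(\sigma')-U(\sigma)\bigr)_+.
$$
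Otherwise it stays where it is. Call the result $\sigma_{j+1}$. For fixed $\eta$ and large $N$, given the past,
\begin{equation}\label{jump}
\text{a jump to $\sigma'$ has probability at most }G_{\beta_j,g_j}(\sigma'),
\end{equation}
and in all cases $|R(\sigma_j,\sigma_{j+1})|\geq T$.

By (\ref{div}), the law of $\sigma_{j+1}$ given $g_j$ is $G\cdot(1+h(\bar H-S)1_E)$. On $E$ we have $G_{\beta_{j+1},g_j}=G\cdot(1+h\bar H+O(h^2N^4))$. Off $E$, the ratio of these two Gibbs measures lies between $\exp(\pm2h\max|H|)$. Hence the $\chi^2$ divergence, and with it the relative entropy, of the law of $(g_j,\sigma_{j+1})$ from the desired law at $\beta_{j+1}$ is at most $Ch^2(\e\la S^2\ra+1)$.

By symmetry, the configuration is uniform under both laws. We apply the transport inequality for $\nu_\sigma$ at $\beta_{j+1}$, for each value $\sigma$ of $\sigma_{j+1}$. This produces $g_{j+1}$ such that $(g_{j+1},\sigma_{j+1})$ has exactly the desired law and
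$$
\e|g_{j+1}-g_j|^2\leq Ch^2\bigl(\e\la S^2\ra_{\beta_j}+1\bigr).
$$
Finally, let $g_n=g_{n-1}$ and let $\sigma_n$ be a new sample from $G_{\beta_0+\delta,g_n}$. We count this step as a jump, and it satisfies (\ref{jump}).

Let $\mathcal A=(hN)^{-1}\sum_j|g_{j+1}-g_j|^2$. The derivative of $\e\la S^2\ra$ in $\beta$ is $O(N^3)$ for fixed $\eta$, so Riemann sums can be replaced by integrals, and Lemma \ref{LemS} gives
\begin{equation}\label{action}
\lim_{\eta\downarrow0}\limsup_N\e\mathcal A=0.
\end{equation}
By the Cauchy--Schwarz inequality, $|g_t-g_i|^2\leq(t-i)hN\mathcal A$ for $i\leq t$.

\emph{Step 2. The chain stays in its cluster.} For $1\leq l\leq\log_2n$, set
$$
\ell_l=2^lh,\qquad\Delta_l=\bigl(K\sqrt{\ell_l}+N^{-1/4}\bigr)^{1/p},\qquad s_l=T-\Delta_1-\cdots-\Delta_l,\qquad s_0=T,
$$
where $K$ is a large constant depending only on $J$. Since $\sum_l\Delta_l\leq C\delta^{1/(2p)}+o(1)$, we can fix $\delta$ so small that all $s_l\geq T/2$.

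Consider a dyadic interval $[i,j]$ of length $2^l$ with midpoint $i'$. Let $B$ be the set of triples in Theorem \ref{Th3} with $s=s_{l-1}$ and $\Delta=\Delta_l$. We claim that
\begin{equation}\label{dyadic}
\p\bigl((\sigma_i,\sigma_{i'},\sigma_j)\in B,\ \mathcal A\leq1\bigr)\leq2\exp(-N^{1/3}).
\end{equation}
Outside an event of probability $\exp(-N^{1/3})+e^{-N}$, the disorder $g_i$ satisfies $\max|H|\leq2N$ and the conclusion of Theorem \ref{Th3} at $\beta_i$. For such $g_i$ and $i\leq t<j$, the condition $|g_t-g_i|^2\leq\ell_lN$ implies
$$
G_{\beta_t,g_t}\leq\exp(CN\sqrt{\ell_l})\,G_{\beta_i,g_i}.
$$
This condition is determined by time $t$, and it holds when $\mathcal A\leq1$. If the triple belongs to $B$, the chain has jumped in both halves of $[i,j]$, and $\sigma_{i'},\sigma_j$ are the targets of the last jumps in the two halves. We sum over the times of these two jumps and use (\ref{jump}) twice. The remaining probability is then at most
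$$
n^2\exp\bigl(2CN\sqrt{\ell_l}-c\Delta_l^pN\bigr)\leq n^2\exp(-cN^{3/4}),
$$
provided $cK\geq2C$. This proves (\ref{dyadic}). There are fewer than $n$ such intervals, so induction on $l$ gives
\begin{equation}\label{stay}
\p\bigl(\mathcal A\leq1,\ |R(\sigma_{n-1},\sigma_n)|\geq T,\ |R(\sigma_0,\sigma_n)|<T/2\bigr)\to0.
\end{equation}

\emph{Step 3. Contradiction.} Let $\alpha\in(0,1)$. On $\{\mathcal A\leq\alpha\}$, the conditional law of $\sigma_n$ given the past is at most $\exp(CN\sqrt\alpha)G_{\beta_0+\delta,g_0}$. By Theorem \ref{Th4}, we can choose $\alpha$, independently of $\eta$, such that
$$
\p\bigl(\mathcal A\leq\alpha,\ |R(\sigma_0,\sigma_n)|\geq T/2\bigr)\to0.
$$
Together with (\ref{stay}) and (C), this gives
$$
0<m_{\beta_0+\delta}((T,1])\leq\liminf_N\p\bigl(|R(\sigma_{n-1},\sigma_n)|\geq T\bigr)\leq\limsup_N\p(\mathcal A>\alpha).
$$
For small $\eta$ this contradicts (\ref{action}).
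\qed

\section{The Parisi measure.}

Let $\gamma=\beta m_\beta$ and let $\varphi$ solve
$$
\partial_t\varphi+\tfrac12(\varphi_{yy}+\gamma\varphi_y^2)=0,\qquad\varphi(1,y)=\beta^{-1}\log2\ch\beta y,
$$
so that $\PP(\beta)=\beta\varphi(0,0)-\frac\beta2\int_0^1t\gamma(t)\,dt$. Put $u=\varphi_y$ and $w=\varphi_{yy}$. Let $dY_t=\gamma(t)u(t,Y_t)\,dt+dW_t$, $Y_0=0$, be the Parisi diffusion, and write $u_t=u(t,Y_t)$ and $w_t=w(t,Y_t)$.

We use the following standard facts \cite{AC1,AC2,JT}. The function $\varphi$ is even and convex in $y$, $|u|\leq1$, $u(t,\pm\infty)=\pm1$, and all $y$-derivatives of $u$ are bounded. Moreover,
\begin{equation}\label{ito}
du_t=w_t\,dW_t,\qquad dw_t=-\gamma w_t^2\,dt+u_{yy}(t,Y_t)\,dW_t,
\end{equation}
and $\e u_t^2=t$ on the support of $m_\beta$. By Girsanov's theorem, the law of $Y$ on $[0,s]$ has density
\begin{equation}\label{gir}
\exp\Bigl(\gamma(s)\varphi(s,Y_s)-\int_{[0,s]}\varphi(t,Y_t)\,d\gamma(t)\Bigr)
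\end{equation}
with respect to the Wiener measure. Let $c_j=\partial_y^ju(0,0)$.

\begin{lemma}\label{LemP}
The following hold for $\beta\in J$.

(a) $ce^{-2\beta|y|}\leq w(t,y)\leq Ce^{-2\beta|y|}$, and $u(0,\cdot)$ is real analytic.

(b) For $t\leq q_\beta$, we have $\e w_t^2=1$ and $\e w_t=\int_t^1\gamma$. In particular, $c_1=1$ and $q_\beta\geq1-1/\beta$.

(c) On $[0,q_\beta)$, $\gamma$ is smooth with bounded derivatives. Also $\gamma(0)=0$, $\gamma'(0)=c_3^2/2$ and $c_3\leq-c$.

(d) For $t\geq q_\beta$, we have $t-\e u_t^2\geq c(t-q_\beta)^2$.
\end{lemma}
\textbf{Proof.} (a) By (\ref{ito}), $w(t,y)=\e[\beta\ch^{-2}(\beta Y_1)\exp\int_t^1\gamma w_s\,ds\mid Y_t=y]$. The drift and the exponent are bounded, which gives the two bounds. The function $u$ solves
\begin{equation}\label{burgers}
\partial_tu+\tfrac12u_{yy}=-\gamma uu_y.
\end{equation}
For small $t_1$, Duhamel's formula for this equation on $[0,t_1]$ is a contraction on a ball of bounded functions holomorphic in $|\operatorname{Im}y|<\sqrt{t_1-t}$. This gives analyticity.

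(b) By (A), $\e u_t^2=t$ on $[0,q_\beta]$, and differentiation gives $\e w_t^2=1$. Since $w_1=\beta(1-u_1^2)$, (\ref{ito}) gives
\begin{equation}\label{wid}
w_t=\e\Bigl[\int_t^1\gamma w_s^2\,ds+\beta(1-u_1^2)\Bigm|Y_t\Bigr].
\end{equation}
As $\gamma=\beta$ on $[q_\beta,1]$, we obtain $\e w_t=\int_t^{q_\beta}\gamma+\beta(1-q_\beta)$. At $t=0$ this shows that $\beta(1-q_\beta)\leq1$.

(c) Differentiating $\e w_t^2=1$ gives, as in \cite{AC1},
\begin{equation}\label{gam}
\e u_{yy}(t,Y_t)^2=2\gamma(t)\e w_t^3,\qquad0\leq t<q_\beta.
\end{equation}
Here $\e w_t^3\geq1$. Repeated use of It\^o's formula gives the smoothness of $\gamma$ and the values of $\gamma(0)$ and $\gamma'(0)$.

The odd function $v=-u_{yy}$ solves $\partial_tv+\frac12v_{yy}+\gamma uv_y+3\gamma wv=0$ and is positive for $t=1$, $y>0$. By the Feynman--Kac formula, $v(0,y)\geq\e[v(1,Y_1);\min Y>0\mid Y_0=y]$. A Brownian motion started at $y\in(0,1)$ stays in $(0,3)$ and ends in $[1,2]$ with probability at least $cy$, and the density (\ref{gir}) is bounded below on such paths. Hence $v(0,y)\geq cy$ and $c_3\leq-c$.

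(d) For $t\geq q_\beta$, we have $\beta\varphi=\log2\ch\beta y+\beta^2(1-t)/2$. By (\ref{gir}), $Y_t$ has density $e^{\beta\varphi(t,y)}p_t(y)$, where $p_t$ evolves by the heat equation and $p_{q_\beta}$ is even and, by Pr\'ekopa's theorem, log-concave. The convolution of $p_{q_\beta}$ with $\ch^{-3}(\beta\,\cdot)$ is then maximal at zero, so
$$
\e w_t^2=2\beta^2e^{\beta^2(1-t)/2}\int\ch^{-3}(\beta y)p_t(y)\,dy\leq e^{-\beta^2(t-q_\beta)/2}\,\e w_{q_\beta}^2=e^{-\beta^2(t-q_\beta)/2}.
$$
It remains to integrate in $t$.
\qed

We also need the Taylor series at the origin. Give weight $2$ to $t$ and weight $1$ to $y$. Let $u^{[j]}$ be the part of weight $j$ of the series of $u$, which vanishes for even $j$, and let $\gamma_i$ be the coefficient of $t^i$ in the series of $\gamma$. Let $h_j(t,y)$ be the Hermite polynomial defined by $(\partial_t+\frac12\partial_y^2)h_j=0$ and $h_j(0,y)=y^j/j!$.

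\begin{lemma}\label{LemJ}
We have $u^{[1]}=y$ and $u^{[3]}=c_3h_3$. For $i\geq2$, equations (\ref{burgers}) and (\ref{gam}) determine both $u^{[2i+1]}-c_{2i+1}h_{2i+1}$ and $\gamma_i$ as functions of $c_3,\ldots,c_{2i-1}$ only.
\end{lemma}
\textbf{Proof.} The part of weight $2i-1$ of the right side of (\ref{burgers}) vanishes for $i=1$. For $i\geq2$, it involves only $\gamma_1,\ldots,\gamma_{i-1}$ and parts of $u$ of weight at most $2i-3$. This gives the claim for $u^{[2i+1]}$, once the lemma is known for smaller $i$.

Next, let $\mathcal L=\partial_t+\frac12\partial_y^2+\gamma u\partial_y$. By (\ref{gam}),
$$
\mathcal L^i(u_{yy}^2-2\gamma u_y^3)(0,0)=0.
$$
The operator $\partial_t+\frac12\partial_y^2$ lowers the weight by $2$, while $\gamma u\partial_y$ raises it by at least $2$. Thus the only contribution not yet determined by $c_3,\ldots,c_{2i-1}$ is
$$
(\partial_t+\tfrac12\partial_y^2)^i\bigl(2c_3c_{2i+1}\,y\,h_{2i-1}-2\gamma_it^i\bigr).
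$$
The first term contributes zero, because $\e W_th_{2i-1}(t,W_t)=0$ for $i\geq2$. This determines $\gamma_i$.
\qed

\section{Bounds for coupled replicas.}

Consider $n$ replicas at inverse temperatures $\beta_1,\ldots,\beta_n\in J$, and let $\mathbf R$ be their overlap matrix. For a matrix $R$, define
$$
\Phi_N(R)=\frac1N\e\log\sum_{\mathbf R=R}\exp\sum_l\beta_lH(\sigma^l),\qquad
A(R)=-\lim_{\eta\downarrow0}\limsup_N\frac1N\log\e\bigl\la1(\|\mathbf R-R\|_\infty<\eta)\bigr\ra.
$$
We call $A(R)$ the cost of $R$. It is nonnegative, lower semicontinuous and invariant under changing the sign of a replica, and it does not increase when a replica is removed. The probability that $\mathbf R$ belongs to a compact set decays at an exponential rate at least equal to the minimum of $A$ on that set.

The Guerra--Toninelli interpolation \cite{GT}, with the constraint imposed on each block, gives $\Phi_{jN}(R)\geq\Phi_N(R)$ for all $j\geq1$. By Jensen's inequality it follows that, for every $N$,
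\begin{equation}\label{super}
\Phi_N(R)\leq\sum_l\PP(\beta_l)-A(R).
\end{equation}

Let us recall Guerra's bound for coupled systems (\cite{Tbook}, Section 15.7, and \cite{Pvec}). Let $Q(s)$, $0\leq s\leq s_*$, be a Lipschitz path of $n\times n$ matrices with $Q(0)=0$ and positive semidefinite increments. Let the exponent $\zeta(s)\in[0,1]$ be nondecreasing. Let $(Y^l(s))_{l\leq n}$ be the Gaussian process with independent increments and covariance $Q(s)$. For a function $X$ of this process, $\RR[X]$ denotes the result of the Parisi recursion. It applies $\zeta^{-1}\log\e\exp\zeta(\cdot)$ to the increments, backwards in $s$, when $\zeta$ is a step function, and it is extended to general $\zeta$ by continuity. Put $|Q|^2=\sum_{l,l'}\beta_l\beta_{l'}Q_{l,l'}^2$. Then, for any multipliers $\mu_{l,l'}$,
\begin{equation}\label{GB}
\begin{split}
\Phi_N(R)\leq{}&\RR\Bigl[\log\sum_{\eps\in\{\pm1\}^n}\exp\Bigl(\sum_l\beta_l\eps_lY^l(s_*)+\sum_{l<l'}\mu_{l,l'}\eps_l\eps_{l'}\Bigr)\Bigr]\\
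&-\sum_{l<l'}\mu_{l,l'}R_{l,l'}-\frac14\int\zeta\,d|Q|^2+\frac14|R-Q(s_*)|^2.
\end{split}
\end{equation}
The bound is usually stated with $Q(s_*)=R$. In general, the last term is the diagonal term in the Gaussian integration by parts.

The right side of (\ref{GB}) is continuous in $R$, and $\mathbf R$ takes polynomially many values. Hence Gaussian concentration shows that, for $n\leq3$ and $0<\eps\leq1$,
\begin{equation}\label{gain}
\text{if the right side of (\ref{GB}) is at most }\sum_l\PP(\beta_l)-\eps,\text{ then }A(R)\geq c\eps^2.
\end{equation}

We will build paths from independent Brownian motions, called branches, each with its own nondecreasing exponent. Their increments are merged into one path in increasing order of the exponent.

The first lemma says that if two replicas are close, then a more distant replica cannot have slightly different overlaps with them.

\begin{lemma}\label{LemL}
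There exists $c>0$ with the following property. Let $\beta_1=\beta_2=\beta_3\in J$, $0<\Delta\leq T/4$, $a\in[T/2,1]$, $|r|\leq\min(a,T)-\Delta$ and $|x|\leq c\Delta^3$. Then the matrix with
$$
R_{1,2}=a,\qquad R_{1,3}=r+x,\qquad R_{2,3}=r-x
$$
has cost at least $c(\Delta x)^8$.
\end{lemma}
\textbf{Proof.} By changing the sign of the third replica, we may assume that $r\geq0$. Suppose first that $a\leq q_\beta$.

\emph{The tree.} Let all three coordinates share a branch on $[0,r]$ with exponent $m(t)/3$. Let the first two share a branch on $[r,a]$ with exponent $m(t)/2$. On the rest of $[0,1]$, each coordinate follows its own branch with exponent $m(t)$. We index each coordinate by its own time $t\in[0,1]$. For $x=0$ and zero multipliers, the right side of (\ref{GB}) equals $3\PP(\beta)$. Under the change of density given by the recursion, $Y^1,Y^2,Y^3$ are Parisi diffusions which split at the times $r$ and $a$. The spins $\eps_l$ are conditionally independent with means $u^l_1$, where $u_t^l=u(t,Y_t^l)$. For $t\leq a$ we write $Y_t,u_t,w_t$ for the quantities common to the first two coordinates.

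\emph{The perturbation.} Let $0<\eta\leq\Delta$ and $\lambda=x/\eta$. Our choices below will ensure that $|\lambda|\leq1$. Define
$$
I=2Y_r-Y_{r-\eta}-Y_{r+\eta}\quad\text{if }r\geq\eta,\qquad I=Y^3_{r+\eta}-Y^3_r\quad\text{if }r<\eta.
$$
Add $\lambda I$ to $Y^1$, subtract it from $Y^2$, and take $\mu_{1,3}=-\mu_{2,3}=\mu$ and $\mu_{1,2}=0$. Let $v(s)$ be the running Gaussian variance of $I$, and $b(s)\in\mathbb R^3$ its running covariance with the unperturbed coordinates. With $e=(1,-1,0)$, the new path is
$$
Q+\lambda(e\otimes b+b\otimes e)+\lambda^2v\,e\otimes e.
$$
We have $b_1=b_2$ throughout, $b(s_*)=(0,0,\eta)$ and $v_*:=v(s_*)\leq2\eta$. Hence the last term in (\ref{GB}) is $\beta^2\lambda^4v_*^2$. Since $e\cdot Qe=2(t-a)_+$ in the time of the first two coordinates, the term $-\frac14\int\zeta\,d|Q|^2$ changes by at most
\begin{equation}\label{theta}
-\beta^2\lambda^2\int\zeta\,d\|b\|^2-\beta\lambda^2v_*\int_a^1\gamma=-\beta^2\lambda^2\int\zeta\,d\|b\|^2-\beta\lambda^2v_*\e w_a,
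\end{equation}
where we used Lemma \ref{LemP}(b).

In the first term of (\ref{GB}), the perturbation adds $V=(\eps_1-\eps_2)(\beta\lambda I+\mu\eps_3)$ to the exponent. Let $\chi(\theta)$ be this term with $\theta V$ in place of $V$. It is even in $\theta$, by the symmetry between the first two coordinates. In the representation of $\RR$ by Ruelle probability cascades \cite{Pbook}, the derivatives of $\chi$ are expected cumulants of $V$. The change of density only adds bounded drifts to the branches, so $|\chi^{(4)}|\leq C(\lambda^2\eta+\mu^2)^2$ on $[0,1]$. The same representation gives
$$
\chi''(0)=\int\zeta\,d\e M_s^2+\e(V-M_{s_*})^2,
$$
where $M_s$ is the conditional expectation of $V$ given the path up to $s$. This martingale vanishes until the first two coordinates split. For $t\geq a$ it equals $(u_t^1-u_t^2)(\beta\lambda I+\mu u_t^3)$, and on $[a,1]$ the three coordinates are conditionally independent with exponent $m(t)$. Therefore (\ref{wid}) gives
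\begin{equation}\label{hess}
\tfrac12\chi''(0)\leq\beta\lambda^2\e I^2w_a+2\lambda\mu\,\e Iu_a^3w_a+2\mu^2.
\end{equation}

We claim that
\begin{equation}\label{three}
\int\zeta\,d\|b\|^2\geq-C\eta^3,\qquad\e(I^2-v_*)w_a\leq C\eta^3,\qquad\e Iu_a^3w_a=\eta\,\e w_rw_a+O(\eta^2).
\end{equation}
Suppose that $r\geq\eta$. Then $I=\int\tau'\,dY$ with $\tau(t)=(\eta-|t-r|)_+$. We have $\|b\|^2=3\tau^2$ before $r$ and $\|b\|^2=2\tau^2+\eta^2$ after $r$. The integral in (\ref{three}) is thus $\int m\,d(\tau^2)=-\int\tau^2\,dm$, which is $O(\eta^3)$ by Lemma \ref{LemP}(c). By (\ref{gir}) and Gaussian integration by parts, for smooth functionals $X$ of $(Y_t)_{t\leq a}$,
$$
\e IX=\e(\partial_\tau X-BX),\qquad B=\int\tau(t)u_t\,d\gamma(t)=O(\eta^2),
$$
where $\partial_\tau$ is the derivative along the shift $Y\to Y+\theta\tau$. Note that $\partial_\tau w_a=0$, $\partial_\tau u_r=\eta w_r$ and $\partial_\tau B\geq0$. Using the formula twice, we get $\e(I^2-v_*)w_a=\e(B^2-\partial_\tau B)w_a\leq C\eta^4$. Also, $\e Iu_a^3w_a=\e Iu_rw_a=\eta\e w_rw_a+O(\eta^2)$.

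Suppose now that $r<\eta$. Then $\|b\|$ is nondecreasing, and $\gamma\leq C\eta$ on $[r,r+\eta]$. Given $Y_r$, the third coordinate is independent of $w_a$, and It\^o's formula gives $\e[I^2\mid Y_r]=\eta+O(\eta^3)$ and $\e[Iu_a^3\mid Y_r]=\eta w_r+O(\eta^2)$. This proves (\ref{three}).

\emph{The gain.} By (\ref{ito}) and Lemma \ref{LemP}, and since $[a-\Delta,a]\subset[\max(r,T/4),a]$,
$$
\kappa:=1-\e w_rw_a=\int_r^a\gamma(t)\,\e w_rw_t^2\,dt\geq c_0\Delta
$$
for some $c_0>0$. Combining (\ref{theta})--(\ref{three}) with the term $-2\mu x$, we see that the right side of (\ref{GB}) is at most
$$
3\PP(\beta)+C\eta x^2-2\kappa\mu x+C\eta|\mu x|+2\mu^2+C(x^2/\eta+\mu^2)^2.
$$
Take $\mu=c_0\Delta x/2$ and let $\eta$ be a small multiple of $\Delta^2$. If $|x|/\Delta^3$ is small enough, the last display is at most $3\PP(\beta)-(c_0\Delta x)^2/4$, and (\ref{gain}) applies.

It remains to treat $a>q_\beta$. If $a-q_\beta$ is at most a small multiple of $\Delta|x|$, we use the path constructed for $q_\beta$. The additional error in the last term of (\ref{GB}) then takes away at most half of the gain. Otherwise we consider only the first two replicas, with a common branch of exponent $m/2$ on $[0,a]$ and separate branches of exponent $m$ afterwards. The right side of (\ref{GB}) is at most $2\PP(\beta)+\mu_{1,2}(\e u_a^2-a)+\mu_{1,2}^2/2$. By Lemma \ref{LemP}(d), the best multiplier gains at least $c(a-q_\beta)^4\geq c(\Delta x)^4$, and we use (\ref{gain}) again.
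\qed

The second lemma treats two temperatures and small overlaps. The choice of the exponent below is the one suggested by H\"older's inequality; compare Panchenko and Talagrand \cite{PT}.

\begin{lemma}\label{LemC}
For distinct $\beta,\hat\beta\in J$ there exists $r_0>0$ such that, for two replicas at these temperatures, every overlap $r$ with $0<|r|\leq r_0$ has positive cost.
\end{lemma}
\textbf{Proof.} Constants in this proof depend on $\beta$ and $\hat\beta$, and hats denote the objects of Section 3 at $\hat\beta$. Let $L=(c_3/\hat c_3)^{1/2}$ and
$$
\tilde\varphi(t,y)=L^{-2}\hat\varphi(L^2t,Ly),\qquad\tilde u=\tilde\varphi_y,\qquad\tilde\gamma(t)=L^2\hat\gamma(L^2t),\qquad\tilde\beta=L^2\hat\beta.
$$
The pair $(\tilde u,\tilde\gamma)$ also satisfies (\ref{burgers}) and (\ref{gam}) for small $t$, and $\tilde c_1=1$, $\tilde c_3=c_3$.

If $\tilde c_j=c_j$ for all $j$, then $u(0,y)=L^{-1}\hat u(0,Ly)$ by analyticity. Letting $y\to\infty$ gives $L=1$, and then the bounds in Lemma \ref{LemP}(a) give $\beta=\hat\beta$. Hence there is a first $j$ with $d:=\tilde c_j-c_j\neq0$, and $j\geq5$ is odd. By Lemma \ref{LemJ}, with $\varrho=\sqrt t+|y|$,
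\begin{equation}\label{jets}
\tilde u-u=d\,h_j+O(\varrho^{j+2}),\qquad\tilde\gamma-\gamma=O(t^{(j+1)/2}),\qquad u=y+c_3h_3+O(\varrho^5).
\end{equation}

Let $r=Lt_1$ with $t_1>0$ small. On $(0,t_1]$ define
$$
\zeta=\frac{\gamma\tilde\gamma}{\beta\tilde\gamma+\tilde\beta\gamma}=\Bigl(\frac1{m(t)}+\frac1{\hat m(L^2t)}\Bigr)^{-1},\qquad\omega=\frac{\beta\tilde\beta}{\beta\tilde\gamma+\tilde\beta\gamma}.
$$
For all real $z,\tilde z$,
\begin{equation}\label{alg}
\beta\gamma z^2+\tilde\beta\tilde\gamma\tilde z^2-\zeta(\beta z+\tilde\beta\tilde z)^2=\omega(\tilde\gamma\tilde z-\gamma z)^2.
\end{equation}
Start the path with a common branch $(Y^1,Y^2)=(W,LW)$ on $[0,t_1]$ with exponent $\zeta$. Continue with separate branches on $[t_1,1]$ and $[L^2t_1,1]$ with exponents $m$ and $\hat m$, and take the multiplier to be zero. The first term in (\ref{GB}) is $\Psi(0,0)$, where $\partial_t\Psi+\frac12(\Psi_{yy}+\zeta\Psi_y^2)=0$ and $\Psi$ agrees with $V=\beta\varphi+\tilde\beta\tilde\varphi$ at time $t_1$. By (\ref{alg}),
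$$
\partial_tV+\tfrac12(V_{yy}+\zeta V_y^2)=-\tfrac12\omega(\tilde\gamma\tilde u-\gamma u)^2.
$$
Let $X$ be the diffusion started at $0$ with drift $\zeta(\Psi_y+V_y)/2$. We apply It\^o's formula to $(\Psi-V)(t,X_t)$. On the common branch $|Q|^2=(\beta+\tilde\beta)^2t^2$, and for this term we use (\ref{alg}) with $z=\tilde z=1$. The right side of (\ref{GB}) becomes
\begin{equation}\label{chaosb}
\PP(\beta)+\PP(\hat\beta)-\frac12\int_0^{t_1}\omega\Bigl(\e(\tilde\gamma\tilde u-\gamma u)^2(t,X_t)-(\tilde\gamma-\gamma)^2t\Bigr)dt.
\end{equation}
The expression in large parentheses equals
$$
\tilde\gamma^2\,\e(\tilde u-u)^2+2\tilde\gamma(\tilde\gamma-\gamma)\,\e(\tilde u-u)u+(\tilde\gamma-\gamma)^2(\e u^2-t).
$$
The functions $\Psi$ and $V$ are even with bounded first and second derivatives in $y$, so the drift of $X$ is at most $Ct\min(|y|,1)$ in absolute value. The density of $X$ on $[0,t]$ with respect to the Wiener measure is therefore $1+O(t^2)$ in $L^2$. By (\ref{jets}) and the orthogonality of Hermite polynomials,
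$$
\e(\tilde u-u)^2=\frac{d^2t^j}{j!}+O(t^{j+1}),\qquad\e(\tilde u-u)u=O(t^{(j+3)/2}),\qquad\e u^2-t=O(t^3).
$$
The expression is thus $\gamma_1^2d^2t^{j+2}/j!+O(t^{j+3})$, which is positive for small $t$. So (\ref{chaosb}) is strictly less than $\PP(\beta)+\PP(\hat\beta)$ for small $t_1$, and (\ref{gain}) applies.
\qed

\section{Ultrametricity and chaos on the exponential scale.}

Lemmas \ref{LemL} and \ref{LemC} are local. To pass to global statements, we attach to a replica a long sequence of other replicas whose overlaps with it increase from zero in small steps. We view an overlap matrix as the Gram matrix of unit vectors, which we denote by the same letters as the replicas.

\begin{lemma}\label{LemG}
Let $R$ be the overlap matrix of two or three replicas, with $\beta_1=\beta$ and $A(R)\leq\eps\leq1$. Let $0<b\leq T$, $M\geq16$ and $r_j=jb/M$. One can add replicas $\rho_1,\ldots,\rho_M$ at inverse temperature $\beta$ so that the extended matrix has cost at most $CM\sqrt\eps$ and
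\begin{equation}\label{spine}
\rho_j\cdot\sigma^1=r_j,\qquad\rho_j\cdot\rho_{j'}=r_j\quad(j<j').
\end{equation}
If $\beta_3=\beta$ and $|R_{1,3}|\leq T$, one can also require that $|\rho_j\cdot\sigma^3|\leq|R_{1,3}|$ for all $j$.

Moreover, with $\rho_0=0$, there is an increasing sequence of indices, starting at $0$ and ending at some $j\geq M-2\sqrt M$, along which each $\rho_j\cdot\sigma^l$ changes by at most $4M^{-1/4}$ at every step.
\end{lemma}
\textbf{Proof.} We treat the case with the additional requirement, and condition on $\tau=(\sigma^1,\sigma^3)$. In the other case we condition on $\sigma^1$ alone, and the comparison of different pairs below is not needed.

Let $X_\eta(\tau)$ be the logarithm of the $G_\beta^{\otimes M}$-measure of the set of $(\rho_j)$ that satisfy the required relations up to an error $\eta$. It is $CM\sqrt N$-Lipschitz in $g$. Let $0<\eta'\leq\eta/2$. By (A) and (C), the overlaps of $\sigma^1$ with $\sigma^3,\rho_1,\ldots,\rho_M$ fall, with positive limiting probability, into arbitrarily small windows near their prescribed values. We choose windows whose absolute values are disjoint, and ultrametricity then gives the other relations. So, for all large $N$, there is a pair $\tau_0$ with overlap within $\eta'$ of $R_{1,3}$ for which $\int\exp X_\eta(\tau_0)\,d\nu_{\tau_0}$ is bounded away from zero. By concentration, $\int X_\eta(\tau_0)\,d\nu_{\tau_0}\geq-o(N)$.

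Up to symmetry, any other pair $\tau$ with overlap within $\eta'$ of $R_{1,3}$ is obtained from $\tau_0$ by flipping at most $\eta'N$ spins of the second replica. Then $X_{2\eta}(\tau)\geq X_\eta(\tau_0)$, and $\nu_\tau$ is an exponential tilt of $\nu_{\tau_0}$ by a linear function of norm at most $C\sqrt{\eta'N}$. The Poincar\'e inequality along this tilt gives
$$
\int X_{2\eta}(\tau)\,d\nu_\tau\geq-CM\sqrt{\eta'}N-o(N).
$$
By concentration again, $X_{2\eta}(\tau)\geq-CM\sqrt{\eps+\eta'}\,N$ outside an event of $\nu_\tau$-probability $\exp(-(\eps+\eta')N)$. On the other hand, $\|\mathbf R-R\|_\infty<\eta'$ has probability at least $\exp(-\eps N-o(N))$ along a subsequence. Hence all the relations hold up to an error $2\eta$ with probability at least $\exp(-CM\sqrt{\eps+\eta'}\,N)$ along this subsequence. Letting $\eta',\eta\downarrow0$ and using compactness, we obtain the extended matrix.

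By (\ref{spine}), after enlarging the space we can write
$$
\rho_j=\sqrt{b/M}\,(e_1+\cdots+e_j)+\sqrt{1-r_j}\,e_j'
$$
with orthonormal vectors $e_j,e_j'$. By Bessel's inequality, at most $2\sqrt M$ indices satisfy $|\sigma^l\cdot e_j'|>M^{-1/4}$ for some $l\geq2$. Discard them. Consecutive remaining indices differ by at most $3\sqrt M$, so the steps are at most $(2+\sqrt3)M^{-1/4}$. For $l=1$ the bound follows directly from (\ref{spine}).
\qed

\noindent\textbf{Proof of Theorem \ref{Th3}.} We may assume that $\Delta\leq s$. Let $R$ satisfy the three inequalities in the theorem. We first show that
\begin{equation}\label{cost}
A(R)\geq c\Delta^p.
\end{equation}
By changing signs we may assume that $R_{1,2},R_{2,3}\geq s$, and we may assume that $\eps=A(R)\leq1$. Let $x_0\leq\Delta/16$ be a small multiple of $\Delta^3$, such that Lemma \ref{LemL} with $\Delta/4$ in place of $\Delta$ applies for $|x|\leq x_0$. Use Lemma \ref{LemG}, including the additional requirement, with $b=s-\Delta/2$ and $M=\lceil(8/x_0)^4\rceil$. Along the resulting sequence of indices, the numbers
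$$
x_j=\tfrac12\rho_j\cdot(\sigma^1-\sigma^2),\qquad x_j'=\tfrac12\rho_j\cdot(\sigma^2-\sigma^3)
$$
start at zero and change by at most $x_0/2$ at each step. At the last index,
$$
2(x_j+x_j')\geq r_j-|R_{1,3}|\geq\Delta/2-2M^{-1/2}\geq\Delta/4\geq4x_0.
$$
So there is a first index at which $\max(|x_j|,|x_j'|)>x_0/2$, and at this index both numbers are at most $x_0$ in absolute value. The corresponding half-sums, $\frac12\rho_j\cdot(\sigma^1+\sigma^2)$ and $\frac12\rho_j\cdot(\sigma^2+\sigma^3)$, are at most $r_j+3x_0\leq s-\Delta/4$ in absolute value. Lemma \ref{LemL}, applied to $(\sigma^1,\sigma^2,\rho_j)$ or to $(\sigma^2,\sigma^3,\rho_j)$, gives
$$
CM\sqrt\eps\geq c(\Delta x_0)^8.
$$
This proves (\ref{cost}) with $p=88$.

By (\ref{super}), (\ref{cost}) and (B), for every such $R$ that occurs at size $N$,
$$
\e\log G_\beta^{\otimes3}(\mathbf R=R)\leq-c\Delta^pN+C\sqrt N.
$$
Since $\Delta^pN\geq N^{3/4}$, Gaussian concentration and a union bound over at most $(N+1)^3$ matrices finish the proof.
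\qed

\noindent\textbf{Proof of Theorem \ref{Th4}.} By compactness and symmetry, it is enough to show that a pair $(\sigma^1,\sigma^2)$ at inverse temperatures $(\beta,\hat\beta)$ with $R_{1,2}\geq T/2$ has positive cost. Suppose that the cost is zero. Take $r_0\leq T/4$ from Lemma \ref{LemC}, and use Lemma \ref{LemG} with $b=T$ and $4M^{-1/4}<r_0/2$. The extended matrix has zero cost.

At the last index of the sequence, $r_j\geq T/2$. We have $G_\beta\geq\exp(-2\delta_0\max|H|)G_{\hat\beta}$, and $\max|H|>2N$ has exponentially small probability. So the triple $(\rho_j,\sigma^1,\sigma^2)$ has cost at most $4\delta_0$ when all three replicas are taken at $\beta$. If $\delta_0$ is small, (\ref{cost}) with $s=T/2$ and $\Delta=T/4$ forces $|\rho_j\cdot\sigma^2|>T/4$.

Thus $|\rho_j\cdot\sigma^2|$ moves from $0$ to above $r_0$ in steps smaller than $r_0/2$, and it belongs to $(0,r_0]$ at some index. For this index the pair $(\rho_j,\sigma^2)$ has zero cost, which contradicts Lemma \ref{LemC}.
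\qed

\section{Zeros of the partition function.}

\textbf{Proof of Theorem \ref{Th2}.} For $\beta\in J$ and $L\geq1$, let
$$
M_L=\max_{|x|\leq L}\log\bigl\la\exp(x\bar H/\sqrt N)\bigr\ra\geq0.
$$
By (\ref{subG}), $\e e^{M_L}\leq2e^{L^2}$, so $\e M_L^2\leq CL^4$. The entire function
$$
Z_\beta(z)=e^{-(z-\beta)\la H\ra}Z(z)/Z(\beta)
$$
equals $1$ at $\beta$, and $|Z_\beta|\leq e^{M_L}$ on the disc $B_L(\beta)=\{|z-\beta|\leq L/\sqrt N\}$. By Jensen's formula, $B_{2L}(\beta)$ contains at most $M_{4L}/\log2$ zeros. The region in the theorem is covered by $O(\sqrt N)$ such discs, which gives the upper bound.

If $B_L(\beta)$ contains no zero, then $\log Z_\beta$ is holomorphic there, and the Borel--Carath\'eodory inequality gives $N^{-3/2}|\partial_\beta^3\log Z|\leq12M_L/L^3$. The fourth moment of the left side is bounded, by (\ref{subG}). Therefore
$$
\e D_3(\beta)^2\leq CL^{-2}+C\,\p\bigl(Z\text{ has a zero in }B_L(\beta)\bigr)^{1/2}.
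$$
By Theorem \ref{Th1} with $k=3$, for large $L$ the integral of this probability over $\beta\in J$ is bounded away from zero. A given zero belongs to $B_L(\beta)$ for a set of $\beta$ of length at most $2L/\sqrt N$, and the lower bound follows.
\qed

The transport argument needs an interval of temperatures, and we do not know how to prove the lower bound in (\ref{main}) at a prescribed $\beta$. The argument also uses the sign symmetry of the model, so it does not cover a nonzero external field, and it does not identify a limiting law for $F_N''$.

\end{document}
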